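\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\providecommand{\keywords}[1]{{\textit{Key words.}} #1}
\providecommand{\ams}[1]{{\textit{AMS subject classifications.}} #1}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\tm}{\tau_{max}}
\newcommand{\wn}[1]{|\!|\!|#1|\!|\!|}

\title{A short error analysis of a space-time finite element method for delayed neural fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the a-priori error estimate of Polner, van der Vegt and van Gils for the space-time finite element method (dGcG-FEM) for neural fields with space dependent delays. The scheme is written as a projection of the integrated equation, and a single contraction estimate yields existence, uniqueness and the error bound. The proof covers all polynomial degrees and nonuniform time steps, and it removes the multiplicity factors from the bound. We assume a Lipschitz firing rate, the standard approximation property in space, and time steps below an explicit threshold that does not depend on the spatial mesh, the delay or the final time. The original statement contains no step condition; two examples show that it is false without one.

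\vspace*{.3cm}
\noindent\keywords{Neural fields, space dependent delays, discontinuous Galerkin time stepping, a-priori error estimate, contraction principle}

\vspace*{.3cm}
\noindent\ams{65M60, 65M15, 65R20, 92C20}
\end{abstract}

\section{Introduction}
This work is motivated by the error analysis of neural field models in which the transmission delay depends on the positions of both the sending and the receiving neuron. In \cite{PVG}, Polner, van der Vegt and van Gils discretized such models with polynomials of degree $q$ in time, discontinuous between time slabs, and continuous finite elements of degree $r$ in space. Their main result, \cite[Theorem 4.1]{PVG}, bounds the error at the final time. The argument given there combines energy inequalities on parts of a slab, Gr\"onwall's lemma, and a recursion over the slabs that counts how often the delay returns to each of them.

Related error estimates for the time-discontinuous Galerkin method are known for ordinary differential equations \cite{BM,SS}, delay equations \cite{HXB} and parabolic equations \cite{AM,Thomee}. The usual energy argument needs an additional device to control the solution between the time levels, such as a special test function together with an inverse estimate; see the review \cite{Gomez}.

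Here we avoid the energy argument. Write the neural field equation as $\partial_tu=F(u)$, and let $T_k$ and $P_h$ be the standard projections in time and space. For $t>0$ the exact solution $u$ and the discrete solution $u_h$ satisfy
\[
u=u_0(0)+\int_0^{\,\cdot}F(u)\,ds,\qquad
u_h=T_kP_h\Bigl(u_0(0)+\int_0^{\,\cdot}F(u_h)\,ds\Bigr).
\]
If the firing rate is Lipschitz and the steps are below an explicit threshold, the second map is a contraction on the whole time interval in an exponentially weighted norm. The error in that norm is then at most twice the projection error, and the theorem follows. We need no special test functions, inverse estimates, Gr\"onwall lemma or recursion for the error, and no distinction between explicit and implicit delay terms. The only result about finite elements that we use without proof is the approximation property of $P_h$.

The ingredients have a history, and our contribution is the way they are combined. The projection $T_k$ is classical \cite[Chapter 12]{Thomee}. The fact that it is the discrete solution operator of the trivial equation $y'=f$ appears, for instance, in \cite[Section 4]{MM}. The closest works are \cite{HW} and \cite{Avitabile}. In \cite{HW}, the method for ordinary differential equations is written as a fixed point problem on each slab, by means of a lifting operator, in order to prove existence and uniqueness. In \cite{Avitabile}, the error of spatial discretizations of neural fields without delay is split into a projection error and a Volterra term, to which Gr\"onwall's lemma is applied. Exponential weights in Picard's iteration go back to \cite{Bielecki,Morgenstern}, and weighted $L^2$-norms were used for delay equations in \cite{KPSTW}. Our bound for the delay integral is a weighted version of \cite[(34)--(35)]{PVG}.

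The article is organized as follows. Sections \ref{s:model} and \ref{s:method} fix the model and the scheme. Section \ref{s:error} contains the complete proof. Section \ref{s:steps}, on which that proof does not depend, shows that a step condition cannot be omitted in general and gives a case in which it can. Equation numbers in \cite{PVG} refer to the arXiv version.

\section{The delayed neural field model}\label{s:model}
Let $\Omega\subset\R^d$ be a bounded domain and let $\alpha>0$. We assume that the connectivity $J$ and the delay $\tau\geq0$ belong to $C(\bar\Omega\times\bar\Omega)$, with $\|J\|_C=\max|J|$ and $\tm=\max\tau$, and that the firing rate $S:\R\to\R$ has Lipschitz constant $C_S$. For a bounded Borel function $v$ on $[-\tm,T]\times\Omega$ and $0<t\leq T$ put
\begin{equation}\label{F}
F(v)(t,x)=-\alpha v(t,x)+\int_\Omega J(x,y)\,S\bigl(v(t-\tau(x,y),y)\bigr)\,dy.
\end{equation}
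With $Y=C(\bar\Omega)$ and a given history $u_0\in C([-\tm,0];Y)$, the membrane potential $u\in C([-\tm,T];Y)\cap C^1([0,T);Y)$ solves
\begin{equation}\label{NF}
\partial_tu=F(u)\quad\text{on }(0,T),\qquad u=u_0\quad\text{on }[-\tm,0].
\end{equation}
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, $\|\cdot\|_{r+1}$ for the norm of $H^{r+1}(\Omega)$, and $\|w\|_{r+1,I}=\sup_{t\in I}\|w(t)\|_{r+1}$. Finally, set
\[
L=\alpha+C_S\|J\|_C|\Omega|.
\]

\section{The space-time finite element method}\label{s:method}
\subsection{The dGcG-FEM discretization}
Fix integers $q,r\geq0$ and time levels $0=t_0<\dots<t_N=T$. Let $I_n=(t_{n-1},t_n]$, $k_n=|I_n|$ and $k=\max_nk_n$. Let $W_h$ be the finite element space of degree $r$ on a mesh of $\Omega$ of size $h$, and let $P_h$ be the $L^2$-projection onto $W_h$. As in \cite[(20)]{PVG}, we assume the standard approximation property \cite{BS}
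\begin{equation}\label{space}
\|v-P_hv\|\leq C_Ph^{r+1}\|v\|_{r+1}\qquad\forall v\in H^{r+1}(\Omega).
\end{equation}
Apart from \eqref{space}, we only use that $W_h$ is a finite dimensional space of bounded Borel functions. In particular, continuity plays no role; for $r=0$ it must be dropped for \eqref{space} to hold.

Let $V_h^n$ consist of the polynomials of degree at most $q$ on $I_n$ with coefficients in $W_h$. Let $V_h$ consist of the functions on $(0,T]$ whose restriction to each $I_n$ lies in $V_h^n$. Denoting one-sided limits at $t_n$ by $v^{n,\pm}$, define
\[
A_n(U,v)=-\int_{I_n}(U,\partial_tv)\,dt+(U^{n,-},v^{n,-})-(U^{n-1,-},v^{n-1,+}).
\]
The method seeks $u_h\in V_h$, with the convention $u_h^{0,-}=u_0(0)$, such that
\begin{equation}\label{scheme}
A_n(u_h,v)=\int_{I_n}(F(u_h),v)\,dt\qquad\forall v\in V_h^n,\quad n=1,\dots,N.
\end{equation}
This is \cite[(10)]{PVG}, assembled over the elements of a slab. As in the analysis there, all integrals are exact and the mesh covers $\Omega$ exactly.

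\subsection{The history in the delay term}
To evaluate $F$ on $V_h$, we continue every element of $V_h$ to $[-\tm,0]$ by one fixed bounded Borel function $\varphi$. The algorithm in \cite{PVG} takes $\varphi=u_0$, whereas its analysis takes an interpolant of $u_0$. We cover both choices.

\section{Error analysis}\label{s:error}
We begin with the projection in time. Put $\Lambda=1+2q^2$ and, for a time interval $I$,
\[
\mathcal B(w,I)=h^{2r+2}|I|\,\|w\|_{r+1,I}^2+|I|^{2q+2}\int_I\|\partial_t^{q+1}w\|^2\,dt.
\]

\begin{prop}\label{p:interpolant}
Let $I=(a,b]$ and $w\in C(\bar I;L^2(\Omega))$. There is exactly one $L^2(\Omega)$-valued polynomial $T_kw$ of degree at most $q$ such that
\begin{equation}\label{Tk}
(T_kw)(b)=w(b),\qquad\int_I(T_kw-w)\,t^l\,dt=0\quad(0\leq l<q).
\end{equation}
The linear map $T_k$ commutes with $P_h$ and satisfies
\begin{equation}\label{stable}
\sup_I\|T_kw\|\leq\Lambda\sup_I\|w\|.
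\end{equation}
If $w\in H^{q+1}(I;H^{r+1}(\Omega))$, then, with $C$ depending only on $q$ and $C_P$,
\begin{equation}\label{approx}
\int_I\|w-T_kP_hw\|^2\,dt\leq C\,\mathcal B(w,I).
\end{equation}
\end{prop}
\begin{proof}
Let $\ell_j$ be the Legendre polynomials on $I$, normalized by $\ell_j(b)=1$, so that $|\ell_j|\leq1$ on $I$. For $T_kw=\sum_{j=0}^qc_j\ell_j$, the conditions \eqref{Tk} read
\[
c_j=\frac{2j+1}{|I|}\int_Iw\,\ell_j\,dt\quad(j<q),\qquad c_q=w(b)-\sum_{j<q}c_j.
\]
This gives existence, uniqueness, commutation with $P_h$ and, since $\sum_{j<q}(2j+1)=q^2$, the bound \eqref{stable}.

Let $p$ be the Taylor polynomial of degree $q$ of $w$ at $a$. As $T_kp=p$, the integral form of the remainder gives
\[
\sup_I\|w-T_kw\|\leq(1+\Lambda)\sup_I\|w-p\|
\leq(1+\Lambda)|I|^{q+1/2}\Bigl(\int_I\|\partial_t^{q+1}w\|^2dt\Bigr)^{1/2}.
\]
Now \eqref{approx} follows from $w-T_kP_hw=(w-P_hw)+P_h(w-T_kw)$ and \eqref{space}.
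\end{proof}

On a partition, $T_k$ acts interval by interval. (In \cite{PVG} the moment conditions are imposed on every subinterval $(a,t]$. For $q\geq1$ that would force $T_kw=w$, which is why we keep the classical definition.) The next observation turns the scheme into an integral equation.

\begin{prop}\label{p:integral}
Let $f\in L^2(0,T;L^2(\Omega))$ and $w(t)=u_0(0)+\int_0^tf\,ds$. A function $U\in V_h$, with $U^{0,-}=u_0(0)$, satisfies
\begin{equation}\label{linear}
A_n(U,v)=\int_{I_n}(f,v)\,dt\qquad\forall v\in V_h^n,\quad n=1,\dots,N,
\end{equation}
if and only if $U=T_kP_hw$.
\end{prop}
\begin{proof}
Integration by parts shows that $w$, with $w^{0,-}=u_0(0)$, satisfies \eqref{linear}. The test functions take values in $W_h$, so \eqref{linear} is equivalent to $A_n(z,v)=0$ for all $n$ and $v\in V_h^n$, where $z=U-P_hw$ and $z^{0,-}=0$. Note that $z$ takes values in $W_h$ as well. Taking $v$ constant in time gives $z^{n,-}=z^{n-1,-}$, hence $z^{n,-}=0$ for all $n$. What remains is $\int_{I_n}(z,\partial_tv)\,dt=0$, where $\partial_tv$ runs through the $W_h$-valued polynomials of degree less than $q$. These are the conditions \eqref{Tk} for $U=T_kP_hw$. Conversely, they make each term of $A_n(z,v)$ vanish.
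\end{proof}

For the history, divide $[-\tm,0]$ into intervals $J_1,\dots,J_M$ and assume, as in \cite[(22)]{PVG}, that
\begin{equation}\label{history}
\int_{J_i}\|\varphi-u_0\|^2\,dt\leq C_0\,\mathcal B(u_0,J_i),\qquad i=1,\dots,M.
\end{equation}
This is trivial for $\varphi=u_0$, and it holds for $\varphi=T_kP_hu_0$ by \eqref{approx}. We can now state the main result.

\begin{thm}\label{t:main}
Let $u\in H^{q+1}(0,T;H^{r+1}(\Omega))$ be the solution of \eqref{NF}, with history $u_0\in H^{q+1}(-\tm,0;H^{r+1}(\Omega))$. Assume \eqref{space}, \eqref{history} and
\begin{equation}\label{step}
k\leq k_*:=\frac1{6\Lambda L}.
\end{equation}
Then \eqref{scheme} has exactly one solution $u_h$, and
\begin{align}\label{main}
\|u_h(t_N)-u(t_N)\|^2\leq C\Bigl(&\sum_{i=1}^M\mathcal B(u_0,J_i)+\sum_{n=1}^Nk_n^{2q+2}\int_{I_n}\|\partial_t^{q+1}u\|^2\,dt\nonumber\\
&+h^{2r+2}\|u(t_N)\|_{r+1}^2+h^{2r+2}\sum_{n=1}^Nk_n\|u\|_{r+1,I_n}^2\Bigr),
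\end{align}
where $C$ depends only on $q$, $L$, $T$, $C_P$ and $C_0$.
\end{thm}
\begin{proof}
Let $\lambda=4\Lambda L$, so that $e^{\lambda k}\leq e^{2/3}<2$. Define
\[
\wn{v}^2=\int_{-\tm}^T\omega(t)\|v(t)\|^2\,dt,\qquad\omega(t)=\min\{1,e^{-2\lambda t}\},
\]
and
\[
Kf=T_kP_h\int_0^{\,\cdot}f\,ds.
\]
The functions $F(v)$, $f$ and $Kf$ are given on $(0,T]$ and are taken to be zero elsewhere.

\medskip
\noindent\textbf{Step 1: the delay term.} Let $z=v-w$, and let $D$ be the difference of the integrals in \eqref{F} for $v$ and $w$. By the Schwarz inequality,
\[
|D(t,x)|^2\leq C_S^2\|J\|_C^2|\Omega|\int_\Omega|z(t-\tau(x,y),y)|^2\,dy.
\]
Since $\omega$ is nonincreasing, we have for fixed $x$ and $y$
\[
\int_0^T\omega(t)\,|z(t-\tau(x,y),y)|^2\,dt\leq\int_{-\tm}^T\omega(s)\,|z(s,y)|^2\,ds.
\]
Integration over $x$ and $y$ gives $\wn{D}\leq C_S\|J\|_C|\Omega|\,\wn{z}$, and therefore
\begin{equation}\label{lip}
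\wn{F(v)-F(w)}\leq L\,\wn{v-w}.
\end{equation}

\medskip
\noindent\textbf{Step 2: the projected integral.} For $t\in I_n$ we have $t_n\leq t+k$, so \eqref{stable} gives
\[
\|Kf(t)\|\leq\Lambda\int_0^{t_n}\|f(s)\|\,ds\leq\Lambda\int_{-k}^\infty\|f(t-s)\|\,ds.
\]
For every real $s$, a change of variable shows $\int_0^Te^{-2\lambda t}\|f(t-s)\|^2dt\leq e^{-2\lambda s}\wn{f}^2$. By Minkowski's integral inequality,
\begin{equation}\label{K}
\wn{Kf}\leq\Lambda\int_{-k}^\infty e^{-\lambda s}\,ds\;\wn{f}=\frac{\Lambda e^{\lambda k}}{\lambda}\,\wn{f}\leq\frac1{2L}\,\wn{f}.
\end{equation}

\medskip
\noindent\textbf{Step 3: the error.} By Proposition \ref{p:integral}, the scheme \eqref{scheme} is equivalent to
\begin{equation}\label{fixed}
u_h=P_hu_0(0)+KF(u_h)\quad\text{on }(0,T].
\end{equation}
By \eqref{lip} and \eqref{K}, the right hand side is a contraction on the finite dimensional space $V_h$, with constant $1/2$. Hence $u_h$ exists and is unique. Integrating \eqref{NF} and applying $T_kP_h$, we also have
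\begin{equation}\label{exact}
T_kP_hu=P_hu_0(0)+KF(u)\quad\text{on }(0,T].
\end{equation}
Let $\rho=T_kP_hu-u$ for $t>0$ and $\rho=\varphi-u_0$ for $t\leq0$, and let $f=F(u_h)-F(u)$. Subtracting \eqref{exact} from \eqref{fixed} yields
\begin{equation}\label{error}
u_h-u=\rho+Kf\quad\text{on }[-\tm,T].
\end{equation}
Thus $\wn{u_h-u}\leq\wn{\rho}+\frac12\wn{u_h-u}$, so that
\[
\wn{u_h-u}\leq2\wn{\rho},\qquad\wn{f}\leq2L\wn{\rho}.
\]
Since $T_k$ interpolates at $t_N=T$, equation \eqref{error} at that time reads
\[
u_h(T)-u(T)=\bigl(P_hu(T)-u(T)\bigr)+P_h\int_0^Tf\,ds.
\]
The two terms on the right are orthogonal, and $\|\int_0^Tf\,ds\|^2\leq(2\lambda)^{-1}e^{2\lambda T}\wn{f}^2$ by the Schwarz inequality. Using $\lambda\geq4L$ and $\omega\leq1$, we conclude that
\[
\|u_h(T)-u(T)\|^2\leq\|P_hu(T)-u(T)\|^2+Le^{2\lambda T}\int_{-\tm}^T\|\rho\|^2\,dt.
\]
Inserting \eqref{space}, \eqref{history}, and \eqref{approx} on each $I_n$ gives \eqref{main}.
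\end{proof}

The estimate \cite[(23)]{PVG} is an immediate consequence of \eqref{main}. It has the larger quantity $\sum_{n=0}^N\|u(t_n)\|_{r+1}^2$ in place of $\|u(t_N)\|_{r+1}^2$, and it multiplies the contributions of $J_i$ and $I_n$ by multiplicities $m(i)$ and $m(n)$. These count the occurrences of the interval in the integrals over the delay windows $[t_{j-1}-\tm,t_j]$; see \cite[(50)--(51)]{PVG}. They are at least one, because $J_i$ lies in the first window and $I_n$ in the $n$th.

\section{The role of the time step}\label{s:steps}
The constants in the proof in \cite{PVG} are controlled only as $k_n\to0$, but the theorem there is stated without a step condition. We show that some such condition is needed. We do not claim that $k_*$ is the largest possible threshold.

\subsection{Two examples with constant delay}
Take $\Omega=(0,1)$, $T=2$, $\alpha=1$, $\tau\equiv1$, $J\equiv2e$, $q=0$ and $r=1$, and let $\varphi=u_0$ be independent of $x$. The integral in \eqref{F} does not depend on $x$, so a discrete solution is a constant $U_n$ on each slab. For $1<k_1\leq2$, the first equation of \eqref{scheme} is
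\begin{equation}\label{first}
(1+k_1)U_1=u_0(0)+2e\int_{-1}^0S(u_0(s))\,ds+2e(k_1-1)S(U_1).
\end{equation}

First let $S=\tanh$, which is smooth and bounded together with all its derivatives. Take $u_0=0$ and a single step $k_1=2$. Then $u=0$, and the right hand sides of \eqref{main} and \cite[(23)]{PVG} vanish. However, \eqref{first} becomes $3U_1=2e\tanh U_1$, which has a positive root because $2e>3$. The discrete solution is not unique, and for this root the estimate fails with every constant.

Requiring uniqueness does not repair the statement. Let $S(z)=z$, which is admitted in \cite{PVG} as a Lipschitz firing rate, and let $u_0(s)=e^s$. Then $u(t)=e^t$. Put $\kappa=(2e+1)/(2e-1)$ and take two steps, $k_1\in(1,\kappa)$ and $k_2=2-k_1$. The scheme has the unique solution
\[
U_1=\frac1{\kappa-k_1},\qquad U_2=\frac{1+2ek_2}{1+k_2}\,U_1\geq U_1.
\]
As $k_1\uparrow\kappa$, the error at $T=2$ tends to infinity, while the terms that multiply $C$ in either estimate stay bounded.

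\subsection{Bounded firing rates and arbitrary steps}
In the first example $u$ is a polynomial in time, and in the second $S$ is unbounded. If $C$ may depend on $u$, these are the only obstructions.

\begin{prop}
Assume the hypotheses of Theorem \ref{t:main} except \eqref{step}. Suppose that $S$ is bounded, and that on no subinterval of $[0,T]$ of length $k_*$ is $u$ a polynomial in $t$ of degree at most $q$. Then every solution of \eqref{scheme} satisfies \eqref{main}, with a constant that may depend on the data and on $u$, but not on $h$ or the time steps.
\end{prop}
\begin{proof}
By Theorem \ref{t:main} we may assume $k>k_*$. The bracket in \eqref{main} is then at least
\[
k_*^{2q+2}\min_{0\leq s\leq T-k_*}\int_s^{s+k_*}\|\partial_t^{q+1}u\|^2\,dt,
\]
which is positive because the integral is positive and continuous in $s$. It therefore suffices to bound $\|u_h(T)\|$ independently of the mesh. With $b=\|J\|_C|\Omega|^{3/2}\sup|S|$, the choice $v=u_h$ in \eqref{scheme} gives
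\[
\tfrac12\|u_h^{n,-}\|^2-\tfrac12\|u_h^{n-1,-}\|^2\leq A_n(u_h,u_h)\leq\int_{I_n}\bigl(b\|u_h\|-\alpha\|u_h\|^2\bigr)dt\leq\frac{b^2k_n}{4\alpha}.
\]
Summing over $n$, we obtain $\|u_h(T)\|^2\leq\|u_0(0)\|^2+b^2T/(2\alpha)$.
\end{proof}

\section{Concluding remarks}
We have derived the error estimate of \cite{PVG} from one contraction estimate for the integrated form of the scheme. Under the step condition \eqref{step}, the same argument gives unique solvability and a constant that does not depend on the number of slabs or on the delay. For a fixed solution with the regularity in Theorem \ref{t:main} and the exact history, the nodal error is $O(k^{q+1}+h^{r+1})$, with no relation required between $k$ and $h$. The neural field model enters the proof only through the Lipschitz bound \eqref{lip}. We have not addressed quadrature errors or the superconvergence observed numerically in \cite{PVG}.

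\end{document}
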